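# Coded Caching Between Dedicated and Flexible Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $L$ servers, a library of $N$ files, and $K\le N$ users who each cache $M$ files, and let $t=KM/N$. If the network supports one partition of the users among the servers, the known gain of coded caching is additive, $L+t$. If it supports every partition, the gain is multiplicative, $\min\{K,L(1+t)\}$. We ask what can be done with $r$ partitions that are fixed before the demands are known. For $K\ge L^r$ and large files, we show that the best gain is
$$t+L(1+t)^{1-1/r}$$
within absolute constant factors. The converse covers all placement and delivery schemes. The achievable scheme uses uncoded placement and only routing inside the network, with a linear code built from the enveloping algebra of a nilpotent Lie algebra. For $N\ge K$ and large files, the same code determines the optimal delay of every combination network, at every cache size, within an absolute constant factor.

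## I. Introduction

Caches at the users allow one transmission to serve many different requests. Maddah-Ali and Niesen [1] showed that a single server can serve $1+t$ users at a time, where $t$ is the total cache size divided by the library size.

Shariatpanahi, Motahari and Khalaj [2] studied $L$ servers and found that the benefit of extra servers depends on the network. In their *dedicated* network, the users are divided among the servers once and for all, and $L+t$ users are served at a time. In their *flexible* network, any division can be used in any time slot, and the number becomes $\min\{K,L(1+t)\}$. Both formulas hold under suitable divisibility conditions. Their flexible scheme runs through all partitions of the users with given group sizes, so every user must be reachable from every server.

In this paper we ask what lies between these two classes. Suppose that the network has only $r$ routing tables, that is, $r$ partitions of the users. One might expect the gain to stay additive when $r$ is small. This is true for balanced partitions if the placement is uncoded and each packet is decoded on its own. It is false in general. For $K\ge L^r$, the best gain is of order $t+L(1+t)^{1-1/r}$. Thus two tables already give a gain of order $t+L\sqrt{1+t}$. When $K$ is large enough, about $\log_2(1+t)$ tables give the multiplicative gain up to a constant.

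The closest earlier work concerns *combination networks*, where each user listens to $r$ out of $L$ relays. Ji et al. [5] gave a cut-set bound and schemes of gain $\max\{L,r(1+t)\}$. Tang and Ramamoorthy [6] and Zewail and Yener [7] obtained the gain $L+rt$. Wan et al. [8] improved both the schemes and the converses. One of their schemes cancels interference by combining packets from different relays, as ours does. Related multi-server and routing models appear in [9], [10]. To our knowledge, the optimal delay of combination networks was known within a constant factor only in restricted ranges of the parameters. We show that for $N\ge K$ their optimal gain is always of order $L(1+t)^{1-1/r}$. For $r=2$ and $t=L$, this is of order $L^{3/2}$, whereas $L+rt=3L$.

We use the subfile sizes and multicast messages of [3] unchanged. Our converses are cut-set arguments combined with the single-server bound of [4]. The exponent $1-1/r$ arises in them for the same reason as in the bounds of Katz and Trevisan [11] and Babai et al. [12]. Indexing a long code by monomials is familiar from interference alignment [13], and the algebraic facts we need are classical [14], [15]. The new ingredient is the code itself, in which the variables do not commute and each user is represented by commutators of the variables of its servers.

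We write $[K]=\{1,\dots,K\}$. Vector spaces and algebras are over $\mathbb F_2$, although we keep minus signs for readability.

Section II describes the model. Section III states and discusses the results. Sections IV and V give the details for networks with $r$ partitions and for combination networks. Section VI concludes, and the appendices contain two converse arguments.

## II. Model and Assumptions

We follow the model of [2]. Each of $L$ servers holds $N$ independent files $W_1,\dots,W_N$ of $F$ bits. Each of $K$ users has a cache of $MF$ bits, filled before the demands are known. User $k$ then requests $W_{d_k}$ and must recover it without error. Each server has one link into the network, and every link carries one $m$-bit symbol per time slot. Throughout, $N\ge K$ and $0<M<N$. We set
$$\gamma=\frac MN,\qquad t=K\gamma,\qquad \lambda=\ln\frac1{1-\gamma}.$$
Note that $\lambda\le\gamma/(1-\gamma)$.

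A scheme has *delay* $D$ if it serves every demand within $DF/m$ slots. The optimal delay $D^*$ is the infimum over all schemes and all file sizes. Placement and delivery may be coded and nonlinear. The *optimal gain* is
$$g^*=\frac{K(1-\gamma)}{D^*}.$$

We consider two classes of networks.

* **$r$-Flexible Networks.** The network supports $r$ fixed assignments $\pi_1,\dots,\pi_r:[K]\to[L]$, which we call partitions. In each slot one partition $\pi_i$ is active, and user $k$ receives the symbol of server $\pi_i(k)$. The active partition is chosen as a function of the slot and the demands.

  Our main example is the *digit network*, in which $\pi_i$ reads the $i$-th base-$L$ digit of $k-1$:
  $$\pi_i(k)=1+\left(\left\lfloor (k-1)/L^{i-1}\right\rfloor \bmod L\right).$$
  In this network, at most $\lceil K/L^r\rceil$ users have any given vector $(\pi_1(k),\dots,\pi_r(k))$.

* **Combination Networks.** Here $1\le r\le L$. Each server feeds one relay, and there is one user for each $r$-subset of the relays, so $K=\binom Lr$. A user has a separate link from each of its $r$ relays and listens to all of them at once. Relays may process what they receive. In the literature, $D^*$ is called the optimal max-link load.

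**Remark 1.** A dedicated network is $1$-flexible. A flexible network can be operated as an $r$-flexible network for any $r$ and any choice of partitions.

## III. Main Results: Review and Discussion

We first consider the direct extension of the dedicated and flexible schemes of [2]. Call a scheme *packet-by-packet* if it has the following properties:

* The placement is uncoded.
* Every transmitted bit is a sum of file bits.
* A user obtains each missing bit from a single received sum, all of whose other terms are in its cache.

Such schemes keep the additive form.

**Proposition 1.** *Suppose that each of the $r$ partitions assigns exactly $K/L$ users to each server. Then every packet-by-packet scheme has gain at most $L+rt/(1-\gamma)$.*

*Proof.* See Appendix B. ∎

Users can do better by combining what they hear under different partitions.

**Example 1 ($L=2$, $K=4$, $r=2$).** Name the users $(a,b)$ with $a,b\in\{1,2\}$. User $(a,b)$ hears server $a$ in the first phase and server $b$ in the second. Suppose that $(1,1)$ and $(2,2)$ want a message $V$, while $(1,2)$ and $(2,1)$ want $V'$. No two users who want the same message ever share a server, so forwarding takes four packets.

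Three packets suffice. In the first phase, server 2 sends $V+V'$. In the second phase, server 1 sends $V$ and server 2 sends $V'$. This kind of cancellation is used in [8].

The following theorem shows that such cancellation can save an unbounded factor.

**Theorem 1.** *For all $K$, $L$ and $r$, the digit network satisfies*
$$D^*\le r\,\frac{1-\gamma}{\gamma}\left(\frac{\lceil K/L^r\rceil\,\lambda}{(r-1)!}\right)^{1/r}.\tag{1}$$
*The bound is approached as $F\to\infty$ with uncoded placement and linear delivery.*

*Proof.* See Section IV. ∎

**Example 2 ($L=100$, $K=10^4$, $r=2$, $\gamma=0.01$).** Here $t=100$, and the delays compare as follows.

| Network and scheme | Delay |
|---|---|
| One partition, dedicated scheme of [2] | $49.5$ |
| Two balanced partitions, any packet-by-packet scheme | more than $32.7$ |
| Two partitions, Theorem 1 | less than $19.9$ |
| All partitions, flexible scheme of [2] | $0.99$ |

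The idea behind Theorem 1 is easiest to see when $r=2$ and $K=L^2$. Give server $a$ a variable $x_a$ in the first phase, and give server $b$ a variable $y_b$ in the second. These variables do not commute. Instead,
$$z_{ab}=x_ay_b-y_bx_a$$
is a new variable of degree two, which commutes with everything and belongs to user $(a,b)$.

We write the bits of the multicast messages on monomials, so that the bits wanted by $(a,b)$ lie on multiples of $z_{ab}$. This defines a linear functional on polynomials. Each server sends the values of the functional on the polynomials that start with its variable. The identity
$$z_{ab}\,w=x_a(y_bw)-y_b(x_aw)$$
then lets user $(a,b)$ decode.

With suitable weights, the multiples of a degree-one variable form a fraction $u$ of the whole space, and the multiples of $z_{ab}$ form a fraction $u^2$. Each user wants a fraction $\gamma$ of the multicast traffic, so we take $u^2=\gamma$. Each server therefore sends only a fraction $\sqrt\gamma$ of that traffic per phase.

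Together with two elementary schemes, this code is order-optimal. Define
$$G_r=t+L(1+t)^{1-1/r}.$$

**Theorem 2.** *Every $r$-flexible network has $g^*\le5G_r$. If $K\ge L^r$, the digit network has $g^*\ge G_r/8$.*

*Proof.* See Section IV. ∎

For $r=1$ we recover the additive law $G_1=L+t$. Since the constants do not depend on $r$, we can also ask how many partitions the multiplicative law needs.

**Corollary 1.** *If $r=\lceil\log_2(1+t)\rceil$ and $K\ge L^r$, the digit network has $g^*\ge L(1+t)/16$. Conversely, let $C\ge1$ and $L\ge10C$. Then any $r$-flexible network with $g^*\ge L(1+t)/C$ has $r\ge\log(1+t)/\log(10C)$.*

*Proof.* In the first case $(1+t)^{1/r}\le2$, so $G_r\ge L(1+t)/2$. In the second case,
$$L(1+t)/C\le5t+5L(1+t)^{1-1/r}\quad\text{and}\quad 5t\le L(1+t)/(2C).$$
Hence $(1+t)^{1/r}\le10C$. ∎

In an $r$-flexible network, each user hears at most $r$ servers. Over a wide range of $t$, this fact alone limits the gain, regardless of any further switching or network coding.

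**Theorem 3.** *Consider any network, with arbitrary operations at its internal nodes, in which each user is reachable from at most $r\le L$ servers. If $1+t\le(eL/r)^r$, then $g^*\le22L(1+t)^{1-1/r}$.*

*Proof.* See Section V. ∎

Finally, the same code determines the order of the delay in combination networks.

**Theorem 4.** *For every combination network with $1\le r\le L$, $N\ge K=\binom Lr$ and $0<M<N$,*
$$\tfrac15\,L(1+t)^{1-1/r}\le g^*\le22\,L(1+t)^{1-1/r}.$$

*Proof.* See Section V. ∎

## IV. $r$-Flexible Networks: Details

We present the code in a form that applies to both classes of networks. A *channel* is a string of bits that is computed from the library and the demands and is received in full by certain users.

**Lemma 1.** *Let $\mathcal C$ be a finite set of channels. Suppose that user $k$ receives the channels in an $r$-subset $C_k\subseteq\mathcal C$, and that at most $\mu$ users have the same subset. Put*
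$$\beta=\frac{1-\gamma}{\gamma}\left(\frac{\mu\lambda}{(r-1)!}\right)^{1/r}.$$
*For every $\beta'>\beta$ and all large $F$, there is a scheme with uncoded placement and linear delivery in which every channel carries at most $\beta'F$ bits.*

We prove the lemma by describing the scheme, computing its load, and checking that every user decodes. Write
$$\rho=\frac{1-\gamma}\gamma,\qquad p_S=\gamma^{|S|}(1-\gamma)^{K-|S|}\quad\text{for }S\subseteq[K].$$

**Cache Placement Strategy:** Split each file $W_j$ into subfiles $W_{j,\tau}$, one for each $\tau\subseteq[K]$. For $\tau\neq\emptyset$ the subfile has $\lfloor p_\tau F\rfloor$ bits, and $W_{j,\emptyset}$ takes the remaining bits. User $k$ stores all subfiles with $k\in\tau$. Since $\sum_{\tau\ni k}p_\tau=\gamma$, the memory constraint holds.

**Content Delivery Strategy:** For each nonempty $S\subseteq[K]$, form the usual multicast message
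$$V_S=\sum_{k\in S}W_{d_k,S\setminus\{k\}}.$$
If $|\tau|=|S|-1$, then $p_\tau=\rho p_S$. Hence $V_S$ has at most $\rho p_SF+2^K$ bits. A user $k$ who knows all $V_S$ with $k\in S$ can recover its file. We deliver these messages in four steps.

*Step 1: commutators for the users.* Give each channel $\mu$ letters, with different channels receiving different letters. Let $\mathcal A$ be the algebra of noncommutative polynomials in all these letters, with every word of length greater than $r$ set to zero. Write $[f,f']=ff'-f'f$. Let $\mathfrak g\subseteq\mathcal A$ be the Lie algebra generated by the letters. It is finite-dimensional and graded by word length:
$$\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_r,\qquad[\mathfrak g_r,\mathfrak g]=0.$$

Fix an order on $\mathcal C$, and consider an $r$-subset $C=\{c_1<\dots<c_r\}$. Choose a letter $x_i$ of channel $c_i$ for each $i$, and choose a permutation $\sigma$ of $\{2,\dots,r\}$. These choices give the element
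$$[\,\cdots[[x_1,x_{\sigma(2)}],x_{\sigma(3)}],\dots,x_{\sigma(r)}]\in\mathfrak g_r.\tag{2}$$
For $r=1$ this is just $x_1$. There are $(r-1)!\,\mu^r$ such elements for each $C$.

The elements (2), taken over all $C$, are linearly independent. Indeed, elements with different sets of letters have no word in common. For a fixed set of letters, the expansion of (2) contains exactly one word that begins with $x_1$, namely $x_1x_{\sigma(2)}\cdots x_{\sigma(r)}$, and this word determines $\sigma$.

At most $\mu$ users share each subset. We can therefore give each user $k$ a set $B_k$ of
$$\ell=(r-1)!\,\mu^{r-1}$$
elements (2) formed from $C_k$, in such a way that $B_1,\dots,B_K$ are disjoint. Extend their union to an ordered basis $b_1,\dots,b_P$ of $\mathfrak g$ consisting of homogeneous elements.

*Step 2: monomials and their labels.* Let $U$ be the universal enveloping algebra of $\mathfrak g$. This is the tensor algebra of $\mathfrak g$ modulo the relations $ff'-f'f=[f,f']$ for $f,f'\in\mathfrak g$. Unlike $\mathcal A$, it is not truncated. The relations are homogeneous, so $U=\bigoplus_{n\ge0}U_n$ is graded.

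The Poincaré–Birkhoff–Witt theorem, valid over every field [14, Ch. V], states that the ordered monomials
$$w=b_1^{e_1}b_2^{e_2}\cdots b_P^{e_P},\qquad e_i\ge0,$$
form a basis of $U$. The degree of $w$ is $\sum_ie_i\deg b_i$. Define the *label* of $w$ by
$$S(w)=\{k:\ e_i\ge1\text{ for some }b_i\in B_k\}.$$
Let $h_n=\dim U_n$, and let $h_{n,S}$ be the number of monomials of degree $n$ with label $S$.

*Step 3: weights.* Choose $u\in(0,1)$ such that $(1-u^r)^\ell=1-\gamma$. Then $u^r=1-e^{-\lambda/\ell}\le\lambda/\ell$, and so
$$\mu u\le\left(\frac{\mu\lambda}{(r-1)!}\right)^{1/r}.\tag{3}$$
The series
$$Z=\sum_{n\ge0}h_nu^n=\prod_{i=1}^P\frac1{1-u^{\deg b_i}}$$
converges because $P$ is finite.

Draw a monomial $w$ with probability $u^{\deg w}/Z$. Its exponents are independent, and $e_i=0$ with probability $1-u^{\deg b_i}$. The sets $B_k$ are disjoint, and each consists of $\ell$ basis elements of degree $r$. Hence the events $k\in S(w)$ are independent, each with probability $\gamma$. In other words,
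$$\frac1Z\sum_{n\ge0}h_{n,S}\,u^n=p_S\qquad\text{for every }S\subseteq[K].\tag{4}$$

Fix $\varepsilon>0$. By (4), there is an $n_0$, independent of $F$, such that the terms with $n\le n_0$ contribute at least $p_S/(1+\varepsilon)$ for every $S$. For each $n\le n_0$, take
$$\nu_n=\left\lceil(1+\varepsilon)^2\rho F\,u^n/Z\right\rceil$$
copies of $U_n$. Over all these copies, the number of monomials with label $S$ is at least $(1+\varepsilon)\rho p_SF$. For large $F$, this is at least the length of $V_S$.

*Step 4: transmission.* For each nonempty $S$, write the bits of $V_S$ in a fixed order on the monomials with label $S$ in these copies, one bit per monomial. Write zero on all unused monomials. Since the monomials form a basis, this defines a linear functional $\omega:U_n\to\mathbb F_2$ on each copy of $U_n$.

For each copy with $1\le n\le n_0$, channel $c$ carries the bits
$$\omega(x\,v),\qquad x\text{ a letter of }c,\quad v\text{ a monomial of degree }n-1.\tag{5}$$
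Expanding $xv$ in the monomial basis expresses each of these bits as a fixed sum of message bits.

The number of bits on one channel is
$$\sum_{n=1}^{n_0}\nu_n\,\mu\,h_{n-1}\le(1+\varepsilon)^2\rho F\,\frac\mu Z\sum_{n\ge1}h_{n-1}u^n+O(1)=(1+\varepsilon)^2\rho\,\mu u\,F+O(1),$$
where the $O(1)$ term does not depend on $F$. By (3), this is at most $\beta'F$ when $\varepsilon$ is small and $F$ is large.

**Correctness Proof:** Let $k\in S$, and consider a bit of $V_S$. It equals $\omega(w)$ for a monomial $w$ with label $S$ in some copy of some $U_n$. By the definition of the label, $w$ contains a factor $z\in B_k$. Since $[z,\mathfrak g]=0$, the element $z$ is central in $U$. Thus $w=zw'$ with $w'\in U_{n-r}$.

In $U$, the bracket of $\mathfrak g$ agrees with the commutator. So $z$ equals the iterated commutator (2), computed in $U$, of letters $x_1,\dots,x_r$ that belong to the channels in $C_k$. Expanding it and grouping the terms by their first letter gives
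$$z=\sum_{i=1}^rx_if_i,\qquad f_i\in U_{r-1}.$$
It follows that
$$\omega(w)=\sum_{i=1}^r\omega\big(x_i\,(f_iw')\big).$$
Each $f_iw'$ lies in $U_{n-1}$ and is therefore a sum of monomials of degree $n-1$. Hence the right side is a known sum of bits (5) from the channels in $C_k$. User $k$ thus obtains every $V_S$ with $k\in S$, and Lemma 1 is proved. ∎

**Proof of Theorem 1.** Use $r$ phases, with $\pi_i$ active in phase $i$. Let channel $(i,l)$ be what server $l$ sends in phase $i$. User $k$ receives the $r$ channels $(i,\pi_i(k))$, so Lemma 1 applies with $\mu=\lceil K/L^r\rceil$. The servers work in parallel within each phase, and hence $D^*\le r\beta$. ∎

To prove Theorem 2, we need an estimate and a cut-set bound. Stirling's inequality gives $(r-1)!\ge\sqrt{2\pi/r}\,(r/e)^r$. Together with $\ln y\le y/e$, this yields
$$\frac r{((r-1)!)^{1/r}}\le e\left(\frac r{2\pi}\right)^{1/(2r)}\le e^{1+1/(4\pi e)}<3.\tag{6}$$

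**Lemma 2.** *Suppose that everything received by some set of $s\ge1$ users is determined by the demands and by at most $a$ of the transmitted symbols in each slot. Then*
$$g^*\le2.01\,a\left(t+\frac Ks\right).$$

*Proof.* See Appendix A. ∎

**Proof of Theorem 2.** For the converse, let $a=\lceil L(1+t)^{-1/r}\rceil$, which lies in $[L]$. Start with all users. For $i=1,\dots,r$, find the $a$ servers to which $\pi_i$ assigns the most remaining users, and keep only their users. At the end, $s\ge K(a/L)^r$ users remain, and in every slot they hear at most $a$ servers. Lemma 2 gives
$$g^*\le2.01\left(at+L(L/a)^{r-1}\right)\le2.01\left(t+2L(1+t)^{1-1/r}\right)\le5G_r.$$

For achievability, assume $K\ge L^r$. We use three schemes.

1. Under $\pi_1$, each server sends its at most $\lceil K/L\rceil\le2K/L$ users their missing bits, one user at a time. This gives $g^*\ge L/2$.
2. Every server sends all the messages $V_S$. The delay is asymptotically at most $\rho$, so $g^*\ge t$.
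3. Theorem 1, together with (6) and $\lceil K/L^r\rceil\le2K/L^r$, gives
$$g^*\ge\frac{Lt}{3(2K\lambda)^{1/r}}.$$

If $t\le1$, then $G_r\le3L\le6g^*$ by the first scheme.

If $t>1$ and $\gamma\ge1/7$, then $L\le K^{1/r}\le(7t)^{1/r}$ and $1+t\le7t$. So $G_r\le8t\le8g^*$ by the second scheme.

If $t>1$ and $\gamma<1/7$, then $K\lambda\le7t/6$ and $t\ge(1+t)/2$. The third scheme gives
$$g^*\ge\frac{L\,t^{1-1/r}}{3\cdot2^{1/r}\cdot\frac76}\ge\frac{L(1+t)^{1-1/r}}7.$$
Combining this with $g^*\ge t$, we get $G_r\le8g^*$. ∎

## V. Combination Networks: Details

We first prove the general converse and then apply it to combination networks.

**Proof of Theorem 3.** Put $y=eL(1+t)^{-1/r}$. The hypothesis says that $y\ge r$. Let $a=\min\{L,\lceil y\rceil\}$, so that $r\le a\le2y$.

We claim that some set of $a$ servers contains all the servers of at least $K/(1+t)$ users. This is clear if $a=L$. Otherwise $a\ge y$, and a uniformly random $a$-set contains all the servers of a given user with probability at least
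$$\frac{\binom ar}{\binom Lr}\ge\frac{(a/r)^r}{(eL/r)^r}\ge\frac1{1+t}.$$
The claim follows by averaging.

What these users receive is determined by the demands and the symbols of the $a$ servers. Lemma 2 now gives
$$g^*\le2.01\,a(1+2t)\le8.04\,y(1+t)\le22L(1+t)^{1-1/r}.\qquad∎$$

**Proof of Theorem 4.** We have
$$1+t\le1+\binom Lr\le\sum_{i=0}^r\binom Li\le(eL/r)^r,$$
so Theorem 3 gives the upper bound on $g^*$. For the lower bound we again use three schemes.

1. Split the missing bits of each user equally among its $r$ relays. Each relay has $rK/L$ users, so the delay is $K(1-\gamma)/L$ and $g^*\ge L$.
2. Encode all the messages $V_S$ with an $[L,r]$ MDS code over a binary extension field, and send one coded part through each relay. The delay is asymptotically at most $\rho/r$, so $g^*\ge rt$.
3. Apply Lemma 1 with one channel per relay and $\mu=1$. Each relay forwards its channel to all its users. By (6), $g^*\ge rt\lambda^{-1/r}/3$.

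If $\gamma>1/4$, use the second scheme. If $\gamma\le1/4$, then $\lambda\le4\gamma/3$, and we use the third. In both cases,
$$g^*\ge\tfrac14\,rt\gamma^{-1/r}=\tfrac14\,rK^{1/r}t^{1-1/r}\ge\tfrac14\,Lt^{1-1/r},$$
where the last step uses $K\ge(L/r)^r$. Together with the first scheme, this gives
$$L(1+t)^{1-1/r}\le L+Lt^{1-1/r}\le5g^*.\qquad∎$$

## VI. Conclusions

For $N\ge K\ge L^r$, the best network with $r$ fixed partitions has gain $t+L(1+t)^{1-1/r}$ within absolute constant factors. This formula gives the additive law of [2] at $r=1$ and the multiplicative law, up to a constant, once $r\ge\log_2(1+t)$. The same code shows that the cut-set bound is order-optimal for all combination networks with $N\ge K$.

Two questions remain open. First, when $K$ is much smaller than $L^r$, Theorem 1 and the converse in Theorem 2 still hold, but they need not match. Second, the code as described requires extremely large files, and we do not know how much of its gain can be kept at moderate file sizes.

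## Appendix A: Converse Proof

We prove Lemma 2 using the following result [4, Theorem 1]. Consider one server, $s$ users and $N\ge s$ files. Let $R_{\rm u}(M)$ be the piecewise-linear function through the points
$$\left(\frac{iN}s,\ \frac{s-i}{i+1}\right),\qquad i=0,\dots,s.$$
Then the optimal worst-case rate, over all placement and delivery schemes, is at least $R_{\rm u}(M)/2.00884$.

These points lie on the convex curve $s(1-\gamma)/(1+s\gamma)$, so $R_{\rm u}$ lies on or above that curve.

Now take a scheme of delay $D$, and fix the demands of all users outside the given set. Concatenate the at most $a$ relevant symbols from each slot. If a single server broadcasts this string, each of the $s$ users can reconstruct what it would have received and decode its file. This is a single-server scheme of rate at most $aD$. Therefore
$$aD\ge\frac{s(1-\gamma)}{2.01\,(1+s\gamma)}.$$
Rearranging gives $K(1-\gamma)/D\le2.01\,a(t+K/s)$. ∎

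## Appendix B: Proof of Proposition 1

Call $(b,k)$ a *missing pair* if $b$ is a library bit that user $k$ does not cache. Let $t'\le t$ be the average number of caches that hold a library bit. There are $NF(K-t')$ missing pairs.

For a missing pair, let $n(b,k)$ be the number of users who cache $b$ and share a server with $k$ in at least one partition. Each user shares a server with at most $rK/L$ users. Hence
$$\sum_{(b,k)}n(b,k)\le NFt'\,\frac{rK}L.$$

Consider a demand in which all requested files are distinct, and a transmitted sum from which user $k$ decodes $b$. Any other user who decodes a requested bit from this sum must cache $b$ and hear the same server. So the sum delivers at most $1+n(b,k)$ requested bits. Charge $1/(1+n(b,k))$ to the sum for delivering $b$ to $k$. Each transmitted bit then receives a total charge of at most one, and at most $LDF$ bits are transmitted.

Average over a uniformly random demand with distinct files. Each missing pair is requested with probability $1/N$. By the Cauchy–Schwarz inequality,
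$$LD\ge\frac1{NF}\sum_{(b,k)}\frac1{1+n(b,k)}\ge\frac{K-t'}{1+\dfrac{rKt'}{L(K-t')}}.$$
The right side decreases in $t'$. Replacing $t'$ by $t$ gives
$$D\ge\frac{K(1-\gamma)}{L+rt/(1-\gamma)}.\qquad∎$$
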